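\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\title{On the Exact Range of a Characterization of the Exponential Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klebanov and Vol'kovich asked whether the identical distribution of two particular linear forms, one of them with a Bernoulli coefficient, characterizes the exponential law. We find the necessary and sufficient condition on the coefficients for it to do so, up to a real factor, among all laws on the line. When the condition fails, counterexamples are given by Linnik laws or by signed sums of three exponential variables. For positive variables we answer all three questions of these authors, with no moment assumptions except the mean needed to define a regression.
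\end{abstract}

\section{Introduction}

Linnik \cite{L53} found the exact condition on the coefficients under which the identical distribution of two linear forms characterizes the normal law (see \cite[Chapter 2]{KLR}). Forms with random coefficients go back to Zinger and Linnik \cite{ZL70}. They have since been used to characterize hyperbolic secant and two-point laws, on the line and on groups \cite{K19a,K19b,F25}. The exponential law was treated by Klebanov and Vol'kovich \cite{KV}.

Let $X,Y,X_1,X_2,\ldots$ be independent identically distributed (i.i.d.) variables, let $p,q\in(0,1)$, and put $r=1-p$. Let $\varepsilon$ equal $1$ with probability $p$ and $0$ otherwise, and let $\p\{\nu=n\}=q(1-q)^{n-1}$ for $n\ge1$. All these variables are independent. It is shown in \cite{KV} that, for positive $X$, the forms $rX+\varepsilon Y$ and $pX+(1-\varepsilon)Y$ are independent exactly when $X$ is exponential. The authors then ask whether each of the following three properties is characteristic:
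\begin{gather}
aX+bY\eqd cX+\bigl(a\varepsilon+b(1-\varepsilon)\bigr)Y,\qquad c=ra+pb;\label{Q1}\\
rX+\varepsilon Y\eqd q\sum_{j=1}^{\nu}X_j;\label{Q2}\\
\E\{pX+(1-\varepsilon)Y\mid rX+\varepsilon Y\}=\mathrm{const}.\label{Q3}
\end{gather}
Their answers concern positive variables. Relation (\ref{Q1}) is treated for $b=0$, and for $0<a<b<1$ under a moment condition. Relation (\ref{Q2}) is treated for $q=r$, and also when all moments are finite and $q^{k-1}\ne p+r^k$ for $k=2,3,\ldots$. Relation (\ref{Q3}) is treated when all moments are finite.

We determine how far these answers extend. Denote by $W,W_1,W_2,\ldots$ independent standard exponential variables, and by $\cE$ the class of the laws of $\lambda W$, $\lambda\in\mathbb{R}$. Our main result is that, for real $a\neq b$, relation (\ref{Q1}) characterizes $\cE$ among all laws on the line if and only if
\begin{equation}\label{crit}
|(1-p)a+pb|\le |a|^{1-p}|b|^{p}\qquad\text{and}\qquad(2-p)a+(1+p)b\ne0 .
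\end{equation}
For a fair coin this means that $-b/a$ lies in $[3-2\sqrt2,\,3+2\sqrt2]$ and differs from $1$. If the first condition fails, we find the smallest order of a moment whose finiteness restores the characterization. If the second fails, no moment condition helps. For example, when $p=2/3$,
\[
4Y-5X\eqd X+(4-9\varepsilon)Y\qquad\text{for}\qquad X\eqd 2W_1+2W_2-W_3 .
\]
For $p\ne1/2$ we find all solutions at this exceptional ratio $a:b$.

For positive variables we show that (\ref{Q1}) is characteristic for all real $a\ne b$, and (\ref{Q2}) for all $p,q$, without moment assumptions. On the line, (\ref{Q2}) always has further solutions. A finite mean excludes them if $q\le r^r$; the integrable case on the line with $q>r^r$ is left open. For (\ref{Q3}) a finite mean suffices, and positivity is not needed.

Apart from \cite{KV}, the closest work known to us concerns $c=0$, when (\ref{Q1}) equates a convolution and a mixture. This case is covered by the equations studied by Jones \cite{J}, for positive variables, and by Rastegar and Roitershtein \cite{RR}. If moreover $p=1/2$ and $X\ge0$, it is the equation $|X-Y|\eqd X$ of Puri and Rubin, whose solutions are known \cite{PR,LR,S}. The sources of our methods are indicated where they are used.

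\section{Characterizations and counterexamples for forms with a Bernoulli coefficient}

Throughout, $0^z=0$ for all complex $z$, $x_-=\max(-x,0)$, and
\[
\beta=\sup\{v\ge0:\ \E|X|^v<\infty\}.
\]
We shall use Landau's theorem \cite[Chapter II, Theorem 5b]{W}: \emph{if $\mu$ is a non-negative measure on $[x_0,\infty)$ and $\int e^{zx}\mu(dx)$ has a finite abscissa of convergence $z_0$, then this integral has no analytic continuation to a neighborhood of the real point $z_0$.}

The next lemma will supply the moments which we do not assume. Its function $\sigma$ is the analogue of Linnik's. The idea of continuing a Mellin transform and applying Landau's theorem is known for fixed points of smoothing transforms; see \cite{ADM}.

\begin{lem}\label{lem}
Let $n\geq2$, and let $(A_1,\ldots,A_n)$ and $(B_1,\ldots,B_n)$ be random vectors with finitely many values, independent of $(X_1,\ldots,X_n)$. Suppose that $\sum A_jX_j\eqd\sum B_jX_j$, that $0<\beta<\infty$, and that
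\[
\sigma(z)=\sum_j\bigl(\E|A_j|^z-\E|B_j|^z\bigr)
\]
is not identically zero. Then:
\begin{enumerate}
\item[(a)] $\sigma(\beta)=0$ and $\E|X|^\beta=\infty$;
\item[(b)] if $X\ge0$, then $\sum_j\bigl(\E(A_j)_-^\beta-\E(B_j)_-^\beta\bigr)=0$;
\item[(c)] if $X$ and all $A_j,B_j$ are non-negative and $\sigma'(1)\ne0$, then $\beta\ne1$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $h_z(x)$ be either $|x|^z$ or $x_-^z$, and put
\[
\Delta_z(y)=h_z(y_1+\cdots+y_n)-h_z(y_1)-\cdots-h_z(y_n).
\]
Let $\eta=\min(1,\beta/2)$, and let $D$ be the disc $|z-\beta|<\eta/2$. In $D$ we have $0<\re z-\eta<\beta-\eta/2$. If $y^*\ge y^{**}$ are the two largest of the numbers $|y_j|$, then
\[
|\Delta_z(y)|\le C\,(y^*)^{\re z-\eta}(y^{**})^\eta,\qquad z\in D .
\]
Indeed, by homogeneity we may take $y^*=1$. For $y^{**}\ge1/(2n)$ it is enough that $\Delta_z$ is bounded. For smaller $y^{**}$, the Lipschitz property of $h_z$ on $1/2\le|x|\le3/2$ gives $|\Delta_z(y)|\le Cy^{**}+n(y^{**})^{\re z}$, which suffices. Consequently
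\[
\sup_{z\in D}|\Delta_z(y)|\le C\sum_{i\ne j}\bigl(1+|y_i|^{\beta-\eta/2}\bigr)|y_j|^\eta .
\]
Both exponents are less than $\beta$, the coefficients are bounded, and the $X_j$ are independent. Hence
\[
H(z)=\E\Delta_z(B_1X_1,\ldots,B_nX_n)-\E\Delta_z(A_1X_1,\ldots,A_nX_n)
\]
is analytic in $D$. Since the two forms have the same law,
\begin{equation}\label{mellin}
\sum_j\bigl(\E h_z(A_jX_j)-\E h_z(B_jX_j)\bigr)=H(z),\qquad z\in D,\quad \re z<\beta .
\end{equation}

The function $M(z)=\E|X|^z$ is singular at $\beta$. This follows from Landau's theorem applied to the law of $\log|X|$ on $\{|X|>1\}$, the remaining part of $M$ being analytic for $\re z>0$.

For $h_z(x)=|x|^z$, equation (\ref{mellin}) reads $\sigma M=H$. Thus $H/\sigma$ has a pole at $\beta$. So $\sigma(\beta)=0$ and $M(z)\to\infty$ as $z\uparrow\beta$, which proves (a). For $X\ge0$ and $h_z(x)=x_-^z$, the left side of (\ref{mellin}) is $M(z)\sum_j(\E(A_j)_-^z-\E(B_j)_-^z)$. The second factor must vanish at $\beta$, which proves (b). Finally, suppose that $\beta=1$ in (c). Since $|x|$ is additive on $[0,\infty)$, we have $H(1)=0$. Then $H/\sigma$ has no pole at $1$, a contradiction.
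\end{proof}

\emph{We first consider relation} (\ref{Q1}). It is empty for $a=b$, so let $a\ne b$. The function of Lemma \ref{lem} is
\begin{equation}\label{sigma}
\sigma(z)=r|a|^z+p|b|^z-|c|^z,\qquad \sigma(2)=pr(b-a)^2\neq0 .
\end{equation}
Its positive zeros are the points where the power mean $(r|a|^z+p|b|^z)^{1/z}$ equals $|c|$. If $|a|\ne|b|$, this mean increases strictly from its limit $|a|^r|b|^p$ at $z=0$, and at $z=1$ it is at least $|c|$. If $a=-b$, it is constant and exceeds $|c|$. Therefore $\sigma$ has no positive zero when $|c|\le|a|^r|b|^p$. Otherwise it has exactly one, which we denote by $\alpha$. Here $0<\alpha\le1$, and $\alpha=1$ if and only if $ab\ge0$.

\begin{thm}\label{main}
Let $a\ne b$ be real. Every law in $\cE$ satisfies (\ref{Q1}). There are no other solutions on the real line if and only if (\ref{crit}) holds. Moreover:
\begin{enumerate}
\item[(i)] Let $|c|>|a|^r|b|^p$. Then every solution with $\E|X|^\alpha<\infty$ belongs to $\cE$. For $\lambda\in\mathbb{R}$ and $\delta>0$, the function
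\begin{equation}\label{linnik}
\frac1{1-i\lambda t+\delta|t|^\alpha}
\end{equation}
is the characteristic function of a solution outside $\cE$ which has finite absolute moments of all orders in $(0,\alpha)$.
\item[(ii)] Let $(2-p)a+(1+p)b=0$. Then (\ref{Q1}) holds whenever
\begin{equation}\label{three}
X\eqd\lambda_1W_1+\lambda_2W_2+\lambda_3W_3,\qquad
\lambda_1\lambda_2+\lambda_1\lambda_3+\lambda_2\lambda_3=0,
\end{equation}
with real $\lambda_j$. If $p\ne1/2$, there are no other solutions.
\end{enumerate}
\end{thm}

\begin{proof}
In terms of the characteristic function $f$ of $X$, relation (\ref{Q1}) is
\[
f(at)f(bt)=f(ct)\bigl(pf(at)+rf(bt)\bigr).
\]
Put $\varphi=1/f$. Where the three values of $f$ are non-zero, and in particular near $t=0$, the equation is equivalent to
\begin{equation}\label{lin}
r\varphi(at)+p\varphi(bt)=\varphi(ct).
\end{equation}
Write $\tau_k=ra^k+pb^k-c^k$. Substituting $a=c-p(b-a)$ and $b=c+r(b-a)$ gives
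\begin{equation}\label{tau}
\tau_1=0,\qquad \tau_3=pr(b-a)^2\bigl((2-p)a+(1+p)b\bigr).
\end{equation}
If $\tau_3=0$, then $(a,b,c)$ is proportional to $(-1-p,\,2-p,\,2p-1)$, so that
\begin{equation}\label{small}
|c|<\min(|a|,|b|)\le|a|^r|b|^p .
\end{equation}
In particular, cases (i) and (ii) are disjoint.

\smallskip
\emph{Step 1. The examples.} The function $\varphi(t)=1-i\lambda t$ satisfies (\ref{lin}), so all laws in $\cE$ are solutions.

In case (i), $|t|^\alpha$ also satisfies (\ref{lin}). Let $Z_\alpha$ be independent of $W$, with characteristic function $e^{-|t|^\alpha}$. Then (\ref{linnik}) is the characteristic function of $\lambda W+(\delta W)^{1/\alpha}Z_\alpha$, which has the stated moments. These are the familiar Linnik and geometric stable laws \cite{L53,KMM}.

For the laws (\ref{three}) we have
\[
\varphi(t)=\prod_{j=1}^3(1-i\lambda_jt)=1-i(\lambda_1+\lambda_2+\lambda_3)t+i\lambda_1\lambda_2\lambda_3t^3 .
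\]
In case (ii) this satisfies (\ref{lin}), by (\ref{tau}). The triple $(2,2,-1)$ gives a law outside $\cE$. Thus both conditions in (\ref{crit}) are necessary.

\smallskip
\emph{Step 2. Every solution has $\beta>0$.} Rescale the coefficients so that $\max(|a|,|b|)=1$. Choose $t_0>0$ with $|f|^2\ge1/2$ on $[-t_0,t_0]$. Put $g=1-\re f$ and, on this interval, $R=\re\varphi-1$. Then
\[
|f|^2R=g-|1-f|^2 .
\]
Take $K$ with $\p\{|X|>K\}\le1/8$. Since $\E|1-e^{itX}|^2=2g(t)$, the Cauchy--Schwarz inequality gives $|1-f(t)|\le K|t|+\frac12\sqrt{g(t)}$. Hence $|1-f(t)|^2\le2K^2t^2+g(t)/2$, and
\begin{equation}\label{pos}
R(t)+4K^2t^2\ge g(t)/2\ge0,\qquad |t|\le t_0 .
\end{equation}

The function $R$ is even, so (\ref{lin}) gives $rR(|a|t)+pR(|b|t)=R(|c|t)$ on $[0,t_0]$. Let
\[
F(z)=\int_0^{t_0}R(t)t^{-z-1}dt,\qquad \re z<0 .
\]
For $0\le v\le1$, the integral $\int_0^{t_0}R(vt)t^{-z-1}dt$ differs from $v^zF(z)$ by an entire function. Therefore $\sigma F$ extends to an entire function, and $F$ to a meromorphic one. Since $R(t)\to0$ as $t\to0$, we have $zF(z)\to0$ as $z\uparrow0$. So $F$ has no pole at $0$. It follows that
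\[
\int_0^{t_0}\bigl(R(t)+4K^2t^2\bigr)t^{-z-1}dt=F(z)+\frac{4K^2t_0^{2-z}}{2-z}
\]
continues analytically to a neighborhood of $0$. By (\ref{pos}) and Landau's theorem, this integral converges at some $z=v\in(0,2)$. By (\ref{pos}) again, $\int_0^\infty g(t)t^{-v-1}dt<\infty$. The last integral is a positive multiple of $\E|X|^v$.

\smallskip
\emph{Step 3. Solutions with all moments.} In this step and the next, suppose that $\beta=\infty$, and exclude the case $p=1/2$, $a=-b$. The function $\varphi$ is smooth near $0$ and has a formal Taylor series $1+\sum_{k\ge1}d_k(-it)^k$ with real $d_k$. By (\ref{lin}), $d_k\tau_k=0$.

For even $k$ we have $\tau_k>0$ by strict convexity. For odd $k$, the number $\tau_k$ is the value at $z=k$ of
\[
r\sgn(a)|a|^z+p\sgn(b)|b|^z-\sgn(c)|c|^z .
\]
This function is not identically zero. Otherwise $\tau_3=0$, and by (\ref{small}) the last term could not cancel against the others. We would then have $c=0$, and hence $p=1/2$, $a=-b$.

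By Rolle's theorem, a non-zero real combination of at most three exponentials has at most two real zeros. Here one zero is $z=1$. So the Taylor series of $\varphi$ is $Q(-it)$, where
\[
Q(s)=1+\lambda s+\gamma s^k,\qquad k\ge3\text{ odd},\qquad \gamma\tau_k=0 .
\]
The series $\sum_n(-s)^n\E X^n/n!$ is therefore the expansion of $1/Q(s)$, and has a positive radius of convergence. Its even part shows that $\E\cosh(sX)<\infty$ for small real $s$. Hence
\begin{equation}\label{poly}
\E e^{-sX}=1/Q(s)
\end{equation}
near $0$. If $\gamma=0$, the law belongs to $\cE$.

\smallskip
\emph{Step 4. If $\gamma\ne0$, then $k=3$ and all roots of $Q$ are real.} We locate the roots with the help of the strip of convergence, as in \cite{LS}. Replacing $X$ by $-X$ if necessary, assume $\lambda\ge0$. Let $s_-<\re s<s_+$ be the maximal open strip in which $\E e^{-sX}$ converges absolutely; here $s_-<0<s_+$. By (\ref{poly}) and analytic continuation, $Q$ has no root in this strip. By Landau's theorem, each finite endpoint $s_\pm$ is a root of $Q$.

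We have $\re Q(iy)=1$, while $\operatorname{Im}Q(iy)$ is a polynomial of odd degree. So $\arg Q(iy)$ changes by $\pm\pi$ as $y$ runs through the real line. Each root in the left half-plane contributes $\pi$ to this change, and each root in the right half-plane contributes $-\pi$. Thus each half-plane contains at least $(k-1)/2\ge1$ roots, counted with multiplicity. In particular both $s_-$ and $s_+$ are finite, and they are real roots.

From $Q(s_+)=0$ we get $\gamma<0$ and $|\gamma|=(1+\lambda s_+)/s_+^k$. Every root $s$ satisfies $|\gamma|\le(1+\lambda|s|)/|s|^k$. The right side decreases strictly in $|s|$, so $|s|\le s_+$. A root in the right half-plane also has $\re s\ge s_+$, and therefore equals $s_+$. This root is simple, because
\[
s_+Q'(s_+)=\lambda s_+-k(1+\lambda s_+)<0 .
\]
Hence $(k-1)/2\le1$, that is, $k=3$. A real cubic with two real roots has three. So $Q(s)=\prod_{j=1}^3(1+\lambda_js)$ with real non-zero $\lambda_j$, and the coefficient of $s^2$ vanishes. We have shown that $\gamma\ne0$ forces both $\tau_3=0$ and (\ref{three}).

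\smallskip
\emph{Step 5. Conclusion.} If $|c|\le|a|^r|b|^p$, then $\sigma$ has no positive zero. By Step 2 and Lemma \ref{lem}(a), every solution has $\beta=\infty$. Steps 3 and 4 now prove that (\ref{crit}) is sufficient. In view of (\ref{small}), they also prove the last assertion of (ii).

In case (i), let $\E|X|^\alpha<\infty$. If $\beta$ were finite, Lemma \ref{lem}(a) would give $\beta=\alpha$ and $\E|X|^\alpha=\infty$. So $\beta=\infty$. Since $\tau_3\ne0$, Steps 3 and 4 show that the law belongs to $\cE$.
\end{proof}

Positivity removes all the additional solutions, but a small probability of negative values does not.

\begin{thm}\label{half}
Let $a\ne b$ be real and $X>0$ almost surely. Then (\ref{Q1}) holds if and only if $X$ is exponential. On the other hand, whenever (\ref{crit}) fails, there are real solutions outside $\cE$ with $\p\{X\le0\}$ arbitrarily small.
\end{thm}

\begin{proof}
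Let $X>0$ be a solution. Changing the signs of both coefficients, assume $c\ge0$. We know from Step 2 that $\beta>0$. Suppose that $\beta<\infty$.

If one of $a,b$ is negative, Lemma \ref{lem}(b) gives $ra_-^\beta+pb_-^\beta=0$, which is false. If $a,b\ge0$, then $\beta=\alpha=1$ by Lemma \ref{lem}(a). This contradicts Lemma \ref{lem}(c), since strict convexity of $x\log x$ gives
\[
\sigma'(1)=ra\log a+pb\log b-c\log c>0 .
\]
Hence $\beta=\infty$. In (\ref{three}), non-zero $\lambda_1,\lambda_2,\lambda_3$ cannot all have the same sign, so such a law is not carried by $(0,\infty)$. By Steps 3 and 4, $X$ is exponential, except possibly when $p=1/2$, $a=-b$.

That case is known, and we recall the argument. Relation (\ref{Q1}) gives $|X-Y|\eqd X$. Thus $\p\{X=Y\}=0$, and the law $\mu$ of $X$ has no atoms. The function $G(x)=\p\{X>x\}$ satisfies $G(x)=\int G(x+y)\,2\mu(dy)$ for $x\ge0$. By the Lau--Rao theorem \cite{LR}, a non-negative locally integrable solution of such an equation on $[0,\infty)$, with a finite atomless measure on $[0,\infty)$, equals $Ce^{\kappa x}$ almost everywhere. So $X$ is exponential.

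For the last assertion, let $\delta\downarrow0$ in the solutions
\[
W+(\delta W)^{1/\alpha}Z_\alpha\qquad\text{and}\qquad W_1+\delta W_2-\frac{\delta}{1+\delta}W_3
\]
of cases (i) and (ii), respectively.
\end{proof}

\emph{We turn to relation} (\ref{Q2}). When $q^{k-1}=p+r^k$, comparison of moments leaves $\E X^k$ undetermined. The same happens to the third moment in Theorem \ref{main}(ii), where new solutions appear. For (\ref{Q2}) on the half-line they do not, and both restrictions of \cite[Theorem 2.5]{KV} can be dropped.

\begin{thm}\label{geom}
Let $p,q\in(0,1)$ be arbitrary, $X\ge0$ and $\p\{X=0\}<1$. Then (\ref{Q2}) holds if and only if $X$ is exponential.
\end{thm}

\begin{proof}
In this proof $f(s)=\E e^{-sX}$. Relation (\ref{Q2}) means that
\begin{equation}\label{LT}
f(rs)\bigl(r+pf(s)\bigr)=\frac{qf(qs)}{1-(1-q)f(qs)} .
\end{equation}
For $\xi=1/f-1$ it becomes
\begin{equation}\label{xi}
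1+\frac{\xi(qs)}{q}=\frac{(1+\xi(s))(1+\xi(rs))}{1+r\xi(s)} .
\end{equation}
This holds for $\xi(s)=\lambda s$. For the converse we distinguish two cases.

\smallskip
\emph{Case 1: $q(1+p)<1$.} The function $g=1-f$ is increasing. Subtracting both sides of (\ref{LT}) from $1$ gives
\[
\frac{g(qs)}{q+(1-q)g(qs)}\le g(rs)+pg(s)\le(1+p)g(s).
\]
Hence $g(qs)\le\kappa g(s)$ for some $\kappa<1$ and all small $s$. So $g(s)=O(s^v)$ at zero for some $v>0$. As $\p\{X>x\}\le g(1/x)/(1-e^{-1})$, we have $\beta>0$.

Let $\varepsilon'$ be a Bernoulli variable with mean $1-q$, independent of everything else. The left side $\Phi(s)$ of (\ref{LT}) satisfies $\Phi(s)=f(qs)(q+(1-q)\Phi(s))$. In other words,
\begin{equation}\label{finite}
rX_1+\varepsilon X_2\eqd\varepsilon'(rX_1+\varepsilon X_2)+qX_3 .
\end{equation}
For these two forms the function of Lemma \ref{lem} is
\begin{equation}\label{chi}
\sigma(z)=q^z\chi(z),\qquad \chi(z)=q^{1-z}(r^z+p)-1 .
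\end{equation}
The function $\chi$ is strictly convex, $\chi(1)=0$, and $\chi(0)=q(1+p)-1<0$. So $1$ is its only positive zero, and this zero is simple. Parts (a) and (c) of Lemma \ref{lem} give $\beta=\infty$.

We finish as in \cite{KV}. Equating the $k$-th moments in (\ref{finite}) expresses $\sigma(k)\E X^k$ through lower moments, and $\sigma(k)\ne0$ for $k\ge2$. Thus $X$ has the moments of the exponential law with the same mean. That law is determined by its moments.

\smallskip
\emph{Case 2: $q(1+p)\ge1$.} Here $q>r$, since $r(1+p)<1$. Put $m=\p\{X=0\}<1$. Letting $s\to\infty$ in (\ref{LT}) and factoring, we get
\[
m(1-m)\bigl(r-q+p(1-q)m\bigr)=0 .
\]
The last factor is less than $1-q(1+p)\le0$. Hence $m=0$, and $\xi(s)\to\infty$ as $s\to\infty$.

Let $u(s)=\xi(s)/s$. This function is positive and continuous on $(0,\infty)$, and $u(0+)=\E X\in(0,\infty]$. Subtract $1$ from (\ref{xi}) and divide by $s$. The result is a mean value identity:
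\begin{equation}\label{harm}
u(qs)=w(s)u(s)+\bigl(1-w(s)\bigr)u(rs),\qquad w(s)=\frac{p}{1+r\xi(s)} .
\end{equation}
Note that $0<w\le p$ and $w(s)\to0$ as $s\to\infty$. We now argue as in the martingale proofs of the Choquet--Deny theorem (see \cite{RS}), except that the transition probabilities depend on the solution itself.

Let $S_n$ be the Markov chain on $(0,\infty)$ which moves from $x$ up to $x/q$ with probability $w(x/q)$, and otherwise down to $rx/q$. Fix its starting point $S_0$. By (\ref{harm}), $u(S_n)$ is a positive martingale. It therefore has a finite limit almost surely.

Since $w(s)\to0$ and $r<q$, there are $K,\rho>0$ such that the mean increment of $\log S_n$ from any point $x>K$ is at most $-\rho$. Start the chain above $K$, and let $T$ be the time of its first visit to $(0,K]$. Then $\log S_{n\wedge T}+\rho(n\wedge T)$ is a supermartingale and $S_{n\wedge T}\ge rK/q$. So $\E T<\infty$. Thus, from any starting point, the chain visits $(0,K]$ infinitely often.

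After each such visit, the next $N$ moves are all downward with conditional probability at least $r^N$. By the strong Markov property, the chain almost surely enters $(0,K(r/q)^N]$ for every $N$. Hence $\liminf S_n=0$, and the limit of $u(S_n)$ equals $u(0+)$. In particular $\lambda=\E X$ is finite.

It remains to bound $u$. The right side of (\ref{xi}) is at most $(1+\xi(rs))/r$. With $x=rs$, this gives
\[
u(qx/r)\le u(x)+p/x .
\]
Iterating from $x\in[1,q/r]$ and summing a geometric series, we see that $u$ is bounded on $[1,\infty)$. It is bounded on $(0,1]$ because $u(0+)<\infty$. By bounded convergence,
\[
u(S_0)=\lim_{n\to\infty}\E u(S_n)=\lambda .
\]
Since $S_0$ was arbitrary, $f(s)=1/(1+\lambda s)$.
\end{proof}

The sign condition in Theorem \ref{geom} cannot be omitted for any $p,q$.

\begin{thm}\label{geomline}
For all $p,q\in(0,1)$, the laws (\ref{linnik}) with $\alpha=1$ satisfy (\ref{Q2}). If $q\le r^r$, then every real solution of (\ref{Q2}) with $\E|X|<\infty$ belongs to $\cE$. In this range, therefore, the first moment suffices and no moment of smaller order does.
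\end{thm}

\begin{proof}
Equation (\ref{LT}) expresses (\ref{Q2}) for characteristic functions too, so (\ref{Q2}) implies (\ref{finite}) on the line. The function $\xi(t)=-i\lambda t+\delta|t|$ has non-negative real part and is positively homogeneous of degree one. Hence it satisfies (\ref{xi}), which proves the first assertion.

If $q\le r^r$, then $\chi'(1)=r\log r-\log q\ge0$ in (\ref{chi}). By strict convexity, $\sigma>0$ on $(1,\infty)$. Let $\E|X|<\infty$. If $\beta$ were finite, Lemma \ref{lem}(a) would give $\beta=1$ and $\E|X|=\infty$. So all moments are finite. The recursion of Case 1 shows that they are those of $(\E X)W$.
\end{proof}

\emph{Relation} (\ref{Q3}) \emph{is the simplest of the three.} It implies the finiteness of the moments assumed in \cite[Theorem 2.6]{KV}.

\begin{thm}
Let $X$ be real with $\E|X|<\infty$. Then (\ref{Q3}) holds if and only if the law of $X$ belongs to $\cE$.
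\end{thm}

\begin{proof}
The constant in (\ref{Q3}) must be $\lambda=\E X$. Multiply by $e^{it(rX+\varepsilon Y)}$ and take expectations. For the characteristic function $f$ we obtain the equivalent equation
\[
f'(rt)\bigl(r+pf(t)\bigr)=i\lambda f(rt)f(t),
\]
which is satisfied by $1/(1-i\lambda t)$.

The factor $r+pf(t)$ does not vanish near $0$. So if a solution is of class $C^k$ in some neighborhood of $0$, it is of class $C^{k+1}$ in a smaller one. Thus $f$ has derivatives of all orders at $0$, and all moments are finite. Differentiating $k$ times at $0$ expresses $r^kf^{(k+1)}(0)$ through lower derivatives. Hence $X$ has the moments, and therefore the law, of $\lambda W$.
\end{proof}

\section{Some concluding remarks}

Theorem \ref{main} decides for all $p,a,b$ whether (\ref{Q1}) is characteristic, but in two situations it does not list all solutions. One is case (i) with $\E|X|^\alpha=\infty$. The other is $p=1/2$, $a=-b$, where every odd function satisfies (\ref{lin}). There all solutions have all moments, and the family (\ref{three}) is only a part of them. The fair Bernoulli law is another solution \cite{PR,RR}. So is $\sum_{j=1}^n\lambda_jW_j$ whenever the polynomial $\prod_j(1+\lambda_js)-1$ is odd.

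For (\ref{Q2}), we do not know whether there is an integrable real solution outside $\cE$ when $q>r^r$. By Theorem \ref{geom}, applied to $X$ and to $-X$, it would take values of both signs. In this range $\chi$ has a second zero $z_0>1$. By Lemma \ref{lem} and the moment recursion, such a solution would either have $\beta=z_0$, or have all moments with $z_0$ an integer. The proof of Theorem \ref{geom} does not extend to it, because for a characteristic function the weights in (\ref{harm}) are complex.

\end{document}
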